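# Causal Inference for Large-Scale Combinatorial Experiments with Unknown User-Specific Links: Adaptive Designs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

A platform running $m$ concurrent A/B tests can try only a few of the $2^m$ treatment combinations. Ye et al. (2025) recover every average treatment effect (ATE) from $m+2$ combinations, provided that the link from a user's linear treatment index to her mean outcome has a known parametric form. We determine the cost of dropping this provision. Outcomes are bounded, the covariate distribution is known, and each covariate profile has its own unknown index and its own unknown increasing link.

Suppose first that a test reveals conditional mean outcomes exactly. If the links are regular (bounded curvature, slopes bounded above and below), then the control, the $m$ individual treatments, and $O(1/\varepsilon)$ adaptively chosen combinations determine all $2^m$ ATEs within $\varepsilon$. The constant depends on neither $m$ nor the population. If the links are only strictly increasing, $\tilde O(m^2/\varepsilon)$ combinations suffice. Unless $\varepsilon$ is exponentially small in $m$, both orders are optimal among deterministic designs, the second up to logarithms. Designs that are nonadaptive or ignore covariates need exponentially many combinations. For regular links, we also turn $L_2$ regression guarantees into simultaneous confidence intervals, and we show that two waves of experiments suffice when individual effects are small.

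*Key words:* Combinatorial Experiments, Adaptive Design, Unknown Link Function, Partial Identification, Experimentation on Online Platforms

## 1. Introduction

Online platforms evaluate many product changes at once, usually in overlapping A/B tests (Tang et al. 2010). What they finally launch is a combination of these changes. Its effect need not be the sum of the individual effects, and with hundreds of tests a full factorial experiment is out of reach.

Ye et al. (2025) document this non-additivity in a large field experiment and propose a remedy, debiased deep learning (DeDL). In their model, treatments add up on a latent scale with user-specific coefficients. A link function, such as a scaled sigmoid, converts the latent index into the mean outcome. Then $m+2$ tested combinations identify the effects of all $2^m$.

The link carries the entire extrapolation, and the analyst must supply it. Ye et al. observe that it is hard to verify, and their simulations show that a wrong link can make debiasing harmful. There is also little reason to expect one curve to describe every user. We therefore ask: *If each user has her own link function and none of them is known, how many combinations must be tested to learn the effect of every combination?*

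One might expect the answer to be exponential. A user's link is seen only at the index values that the tested combinations produce for her. Different users reach their extreme values at different corners of the cube, so any short list of combinations can leave most users' links partly unexplored. Nevertheless, the answer is almost the same as with a known link. The ATE of a combination is uncertain only if many users are uncertain *at that combination*. Testing it then informs all of them, and we prove that each user has only a bounded amount of uncertainty to lose. Our contributions are as follows.

**The number of combinations needed without a known link.** With exact conditional means and regular links, $m+1+O(1/\varepsilon)$ combinations give all ATEs within $\varepsilon$ (Theorem 1). Nothing is shared across users, and no support, rank, sign, or sparsity condition is imposed. With arbitrary strictly increasing links, the number is $m^2/\varepsilon$ up to logarithms (Theorem 2). Both theorems include matching lower bounds for deterministic designs, for $\varepsilon$ not exponentially small.

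**The role of adaptivity and covariates.** Even with regular links, a small constant accuracy takes $e^{\Omega(m)}$ combinations if they are fixed in advance or if only population means are used (Proposition 1). Thus neither adaptivity nor covariates alone removes the exponential cost, but together they do.

**Inference and a two-wave design.** For regular links, regression methods with an $L_2$ guarantee yield intervals that cover all $2^m$ ATEs at once (Theorem 3). If individual effects are small, two waves suffice (Theorem 4). With a fixed number of user segments, effects of order $1/m$, and $\varepsilon\gtrsim 1/m$, the required traffic is $O(m^2/\varepsilon^2)$. This order is necessary even when effects are known to be additive (Corollary 1).

Section 2 discusses earlier work. Section 3 gives the model and the identification results. Section 4 treats estimation and inference, Section 5 presents the two-wave design, and Section 6 concludes. The proofs are in Appendix A.

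## 2. Literature Review

Three streams of work are closest to this paper.

**Inference with multiple experiments.** DeDL builds on double machine learning (Chernozhukov et al. 2018) and the structured networks of Farrell et al. (2020), which take the link as given. Other approaches restrict the response surface differently. Agarwal et al. (2023) assume Fourier sparsity and low rank across units, Shyamal et al. (2025) assume low degree, and Wen et al. (2026) assume a low-rank tensor. Van Doornmalen et al. (2026) find the uniform-norm sample complexity of low-degree and sparse polynomials. We keep the index structure of Ye et al. and impose none of these restrictions.

**Unknown links and ridge functions.** Additivity after an unknown monotone transformation goes back to conjoint measurement (Luce and Tukey 1964). Horowitz and Mammen (2007) estimate a link common to the population. Cohen et al. (2012) and Fornasier et al. (2012) recover one ridge function from point queries, and Gajjar et al. (2024) and In et al. (2026) study active regression for one single-index model. Our problem involves arbitrarily many unrelated ridge functions, which must all be queried at the same vertices. Hiding a change of link near a vertex is a standard device for lower bounds (see Doerr and Mayer 2021), and we use it in Theorem 1(b) and Proposition 1.

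**Sequential uncertainty reduction.** Summing confidence widths along a sequence of actions is the eluder argument of Russo and Van Roy (2013). Lemma 2 is a version of the determinant method of DeVore et al. (2013), which Wenzel et al. (2023) apply to arbitrary sequences. The new step is that, once the individual treatments are tested, the remaining widths have a sum independent of $m$. The upper bound in Theorem 2 adapts the comparison-query method of Kane et al. (2019). They also note that counting threshold functions gives an $m^2$ lower bound for one halfspace. Our lower bound needs a further construction to show that the costs of different users add up. Finally, small committees that serve a whole electorate (Jiang et al. 2020) suggested that the number of tests could be independent of the population.

## 3. Identification with Unknown Links

### 3.1. The Setup

Let $\mathcal T=\{0,1\}^m$ be the set of treatment combinations. The control is $0$, and the individual treatments are the unit vectors $e_1,\dots,e_m$. A user has covariates $X$ and potential outcomes $Y(t)\in[0,1]$. The distribution of $X$ is arbitrary and is known from the platform's user records. Define
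$$f_x(t)=\mathbb E[Y(t)\mid X=x],\qquad \Delta_x(t)=f_x(t)-f_x(0),\qquad \mu(t)=\mathbb E[\Delta_X(t)].$$
We call $f_x$ the *response surface* of user $x$. Its contrast $\Delta_x(t)$ is the conditional ATE, and $\mu(t)$ is the ATE. Assignment is randomized, users do not interfere, and the surfaces do not change between waves of experiments.

Throughout, $c$ and $C$ are positive absolute constants, and $C_K$ depends only on $K$.

### 3.2. The Data Generation Process

We work under one of two assumptions.

**Assumption 1 (Monotone Links).** *Every $f_x$ belongs to the class $\mathcal F_{\rm mon}$ of functions $f:\mathcal T\to[0,1]$ such that*
$$h(f(t))=\theta_0+\theta\cdot t\quad\text{for all }t\in\mathcal T,\tag{1}$$
*for some strictly increasing $h:[0,1]\to\mathbb R$ and some $(\theta_0,\theta)\in\mathbb R^{m+1}$.*

**Assumption 2 (Regular Links).** *For a known $K\ge2$, every $f_x$ belongs to the class $\mathcal F_K$ of functions satisfying (1) with a differentiable $h$ such that $1\le h'\le K$ and $h'$ is $K$-Lipschitz.*

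The link is $h^{-1}$. The link and the coefficients are unknown and may vary arbitrarily with $x$, subject only to measurability of $x\mapsto f_x$.

Assumption 1 contains the multiplicative and sigmoid forms of Ye et al. whenever their values lie in $[0,1]$. For their preferred form $\theta_{m+1}/(1+e^{-\theta_0-\theta\cdot t})$, take $h(y)=\operatorname{logit}(y/\theta_{m+1})$ between the extreme outcomes and extend it linearly. Assumption 2 also holds for this form if $\theta_{m+1}\in(0,1]$ is bounded away from zero and the index is bounded over all combinations. The constant $K$ depends only on these two bounds.

Assumption 1 also survives some unobserved heterogeneity. If people with the same covariates share the direction $\theta$ but differ in baseline, sensitivity, or link, their average response is still increasing in $\theta\cdot t$. An average of sigmoids, in contrast, is generally not a sigmoid.

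### 3.3. How Many Combinations Are Needed

In this section, testing $t$ reveals the function $x\mapsto f_x(t)$ exactly. Section 4 removes this idealization for regular links.

A *design* is a deterministic rule that chooses each test from the earlier results, stops, and reports $\hat\mu$. It is *$\varepsilon$-accurate* for a class $\mathcal F$ if
$$\max_{t\in\mathcal T}|\hat\mu(t)-\mu(t)|\le\varepsilon$$
for every population whose surfaces lie in $\mathcal F$. A maximizer of $\hat\mu$ is then within $2\varepsilon$ of the best combination. Let $\mathcal N(\mathcal F,\varepsilon)$ be the smallest worst-case number of tests of an $\varepsilon$-accurate design.

**Theorem 1 (Regular Links).** *Let $K\ge2$.*

*(a) For every $\varepsilon>0$,*
$$\mathcal N(\mathcal F_K,\varepsilon)\le m+1+\lceil CK^2/\varepsilon\rceil .$$
*The design tests the control, the individual treatments, and at most $\lceil CK^2/\varepsilon\rceil$ further combinations. It also returns conditional effects with $\max_t\mathbb E|\hat\Delta_X(t)-\Delta_X(t)|\le\varepsilon$.*

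*(b) Let $e^{-m/8}\le\varepsilon<1/4$. In the worst case, every $\varepsilon$-accurate design tests at least $m+1$ combinations. In the worst case, it also tests at least $\lfloor1/(200\varepsilon)\rfloor$ combinations with two or more active treatments.*

For fixed $K$ and $\varepsilon$ in this range, the total is therefore $\Theta(m+1/\varepsilon)$. A platform that already has its individual A/B tests needs on the order of $1/\varepsilon$ further tests, which we call *back-tests*, however large $m$ is.

Without any regularity, the number is still polynomial, but its exponent changes.

**Theorem 2 (Monotone Links).** *For $2^{-m/2}\le\varepsilon\le1/8$,*
$$\frac{c\,m^2}{\varepsilon\log^3(m/\varepsilon)}\le\mathcal N(\mathcal F_{\rm mon},\varepsilon)\le\frac{C\,m^2\log^2(m/\varepsilon)}{\varepsilon}.$$
*The upper bound holds for all $0<\varepsilon\le1/8$.*

### 3.4. Why Adaptivity and Covariates Are Both Needed

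**Proposition 1 (Exponential Lower Bounds).** *Consider a design that tests at most $\frac12e^{m/4}-1$ combinations. Its worst-case error over populations in $\mathcal F_2$ exceeds $1/400$ in each of the following cases.*

*(a) The combinations are fixed in advance, and the error is $\max_t|\hat\mu(t)-\mu(t)|$.*

*(b) The design is adaptive but sees only the population means $\mathbb E f_X(t)$ of its tests, and the error is as in (a).*

*(c) The design is unrestricted, and the error is $\mathbb E\max_t|\hat\Delta_X(t)-\Delta_X(t)|$.*

Part (a) applies to any fixed list of $m+2$ combinations once $m$ is large. Part (c) shows that the maximum and the expectation in Theorem 1(a) cannot be exchanged. We learn every combination for most users, although we cannot learn most users at every combination.

## 4. Estimation and Inference

### 4.1. Choose the Back-Tests

A test of $s$ now returns an estimate $x\mapsto\hat f_x(s)$, for example from a neural network. Fix the number $N\ge1$ of back-tests. After back-tests $s_1,\dots,s_j$, define the seminorm
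$$\|r\|_j^2=N\Big(m|r(0)|+\sum_{i=1}^m|r(e_i)|\Big)^2+\sum_{l=1}^jr(s_l)^2,$$
which involves only tested combinations. The surfaces compatible with the data of user $x$ are
$$V_j(x)=\{f\in\mathcal F_K:\ \|f-\hat f_x\|_j\le1/N\}.$$
Let $L_j(x,t)$ and $U_j(x,t)$ be the minimum and maximum of $f(t)-f(0)$ over $V_j(x)$. Set both to zero if $V_j(x)$ is empty. The class $\mathcal F_K$ is compact by the Arzelà–Ascoli theorem, so these bounds are attained and measurable. The average width is
$$W_j(t)=\mathbb E[U_j(X,t)-L_j(X,t)].$$
In this section and in Theorem 4, $\mathbb E$ averages over $X$ with the estimates held fixed.

**Algorithm 1 (Sequential Back-Testing).**

1. (Individual tests) Test $0,e_1,\dots,e_m$.
2. (Back-tests) For $j=1,\dots,N$, test $s_j\in\arg\max_tW_{j-1}(t)$. If $s_j$ was tested before, reuse its estimate.
3. (Estimation) Report $\hat\Delta_x(t)=\frac12[L_N(x,t)+U_N(x,t)]$ and $\hat\mu(t)=\mathbb E\hat\Delta_X(t)$.
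4. (Best treatment) Report $\hat t\in\arg\max_t\hat\mu(t)$.

### 4.2. Simultaneous Inference

**Theorem 3 (Width and Coverage).**

*(a) Whatever estimates are supplied, Algorithm 1 ends with $\max_tW_N(t)\le CK^2/N$.*

*(b) Suppose Assumption 2 holds. Suppose also that $(\mathbb E|\hat f_X(s)-f_X(s)|^2)^{1/2}$ is at most $\rho/m$ for the control and the individual treatments, and at most $\rho$ for the back-tests. Put $\delta=10N^3\rho^2$. Then, for all $t\in\mathcal T$,*
$$\mathbb EL_N(X,t)-\delta\le\mu(t)\le\mathbb EU_N(X,t)+\delta,\qquad \mathbb E|\hat\Delta_X(t)-\Delta_X(t)|\le CK^2/N+\delta .$$
*Moreover, $\mu(\hat t)\ge\max_t\mu(t)-2(CK^2/N+\delta)$.*

To obtain confidence intervals, use fresh users for each test, and enough of them that its error bound fails with conditional probability at most $\alpha/(m+N+1)$. All $2^m$ intervals then cover simultaneously with probability at least $1-\alpha$. The union bound runs only over the tested combinations.

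For fixed $K$, the choices $N\asymp1/\varepsilon$ and $\rho=N^{-2}$ give intervals of length $O(\varepsilon)$. Suppose the regression method has sample complexity polynomial in the inverse error and the inverse failure probability, uniformly over combinations and $m$. Then the total traffic is polynomial in $m$, $1/\varepsilon$, and $1/\alpha$. Farrell et al. (2021) give high-probability polynomial rates for deep networks and smooth regression functions. We do not claim the $n^{-1/2}$ interval length that DeDL attains when its link is correct.

## 5. A Two-Wave Design

Algorithm 1 runs its back-tests one at a time. When individual effects are small, they can all run together. The idea is to compute each user's additive prediction and to use the second wave to calibrate it.

Let $\nu$ be any distribution on $\mathcal T$. Let $\beta_i(x)$ be the change in $f_x(T)$ from switching treatment $i$ from off to on, averaged over $T\sim\nu$. A point mass at $0$ corresponds to individual tests, and the uniform distribution corresponds to overlapping tests with independent assignments. Put
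$$\eta=\mathbb E\sum_{i=1}^m\beta_i(X)^2 .$$
If all effects are $O(1/m)$, then $\eta=O(1/m)$, although the additive prediction for a combination can still be wrong by a constant.

**Algorithm 2 (Two-Wave Calibration).**

1. (First wave) Obtain an estimate $\hat\beta(x)$. Let the score $z_x(t)$ be $\hat\beta(x)\cdot t$ clipped to $[-K,K]$.
2. (Planning) Set $s_0=0$. Given $s_0,\dots,s_j$, define
$$\pi_j(x,t)=\min_{\sum_l a_l=1,\ \|a\|_1\le3}\ \Big|\sum_{l=0}^ja_l\big(z_x(s_l)-z_x(t)\big)\Big|+\sum_{l=0}^j|a_l|\big(z_x(s_l)-z_x(t)\big)^2 .$$
For $j=0,\dots,N-1$, choose $s_{j+1}\in\arg\max_t\mathbb E\pi_j(X,t)$. This step needs no new data.
3. (Second wave) Test $s_0,\dots,s_N$ together.
4. (Estimation) Report $\hat\Delta_x(t)=\sum_la_l\hat f_x(s_l)-\hat f_x(0)$, where $a$ is the minimizer of least Euclidean norm in $\pi_N(x,t)$. Report $\hat\mu(t)=\mathbb E\hat\Delta_X(t)$.

**Theorem 4 (Two Waves).** *Under Assumption 2, Algorithm 2 satisfies*
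$$\max_t\mathbb E|\hat\Delta_X(t)-\Delta_X(t)|\le C_K\Big(\frac1N+\eta+\mathbb E\|\hat\beta(X)-\beta(X)\|_1+\mathbb E\max_{0\le l\le N}|\hat f_X(s_l)-f_X(s_l)|\Big).$$

In the populations that prove Proposition 1, all individual effects are at most $1/m$. So with small effects, one wave needs exponentially many combinations and two waves need $m+O(1/\varepsilon)$, for $\varepsilon\gtrsim1/m$.

**Corollary 1 (Traffic).** *Let $0<\varepsilon\le1/64$.*

*(a) Suppose Assumption 2 holds, $X$ takes $d$ values, and independent users can be sampled from each segment. Two waves with at most*
$$C_K\,d\Big(\frac{m^2}{\varepsilon^2}+\frac{\log(1/\varepsilon)}{\varepsilon^3}\Big)$$
*users make the expected value of $\max_t|\hat\mu(t)-\mu(t)|$ at most $\varepsilon+C_K\eta$. The first wave assigns all treatments independently with probability $1/2$.*

*(b) Any procedure with a fixed traffic budget, adaptive or not, needs $c\,m^2/\varepsilon^2$ users to guarantee expected error $\varepsilon$. This holds even if $d=1$ and the effects are known to be additive and at most $1/m$ in size.*

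For fixed $d$ and $K$, effects of order $1/m$, and $\varepsilon\gtrsim1/m$, the two bounds have the same order. In this regime, not knowing the links costs only a constant factor in traffic. Part (b) is a standard bound (compare van Doornmalen et al. 2026), included to make the comparison self-contained.

## 6. Conclusion

The parametric link in combinatorial experiments can be replaced by a modest number of adaptively chosen tests. For regular links, $O(1/\varepsilon)$ back-tests suffice beyond the individual A/B tests, regardless of the number of treatments and the diversity of users.

Our results still assume a single index given the covariates. They count tests and users rather than computation: both algorithms maximize over all combinations, although restricting the maximum to a shortlist preserves the guarantees on that list. Theorem 2 needs exact conditional means, and we have not evaluated the designs on field data. Two questions remain open: how few waves suffice when some effects are large, and how the optimal traffic depends on the covariates.

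## Appendix A: Technical Details

### A.1. Two Lemmas

Let $\mathcal H=\mathbb R\oplus L_2[-1,1]$. For $u\in[-1,1]$, put $\phi(u)=(u,\kappa_u)\in\mathcal H$, where $\kappa_u(z)=|u-z|$ for $z$ between $0$ and $u$, and $\kappa_u(z)=0$ otherwise. The factor $|u|$ in the first lemma is what later removes the dependence on $m$.

**Lemma 1.** *We have $\|\phi(u)\|\le2|u|$. For each integer $k\ge1$, there is a subspace $E_k\subset\mathcal H$ of dimension at most $2k+1$ such that $\operatorname{dist}(\phi(u),E_k)\le5|u|k^{-3/2}$ for all $u\in[-1,1]$.*

*Proof.* The first claim follows from $\|\kappa_u\|^2=|u|^3/3$. Let $E_k$ be spanned by $(1,0)$ and $\phi(\pm(j/k)^3)$ for $j=1,\dots,k$. By symmetry, take $u\ge0$. If $u\le k^{-3}$, then $\|\phi(u)-u(1,0)\|\le u^{3/2}\le uk^{-3/2}$.

Otherwise $u\in[a,b]$, with $a=(j/k)^3$, $b=((j+1)/k)^3$, and $1\le j<k$. Subtract from $\phi(u)$ the linear interpolant of $\phi(a)$ and $\phi(b)$. The first coordinate vanishes. The second vanishes outside $[a,b]$ and is at most $(b-a)/4$ in absolute value inside. Since $b-a\le7j^2/k^3$, the norm of the difference is at most
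$$\tfrac14(b-a)^{3/2}\le\tfrac14\,7^{3/2}a\,k^{-3/2}\le5uk^{-3/2}.\qquad\square$$

**Lemma 2.** *Let $R\ge1$, and let $v_1,\dots,v_N\in\mathcal H$ satisfy $\|v_j\|\le R$ and $\operatorname{dist}(v_j,E_k)\le Rk^{-3/2}$ for all $j,k$. Define*
$$\sigma_j^2=\min_{a\in\mathbb R^{j-1}}\Big\|v_j-\sum_{l<j}a_lv_l\Big\|^2+\frac{1+\|a\|_2^2}{N^2}.\tag{2}$$
*Then $\sum_{j=1}^N\sigma_j\le CR$.*

*Proof.* Append to $v_j$ the $j$th unit vector of $\mathbb R^N$ divided by $N$. Then $\sigma_j$ is the distance of the $j$th extended vector from the span of the earlier ones.

Let $J$ index the $n$ largest $\sigma_j$, and let $\sigma_{(n)}$ be the smallest of these. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram matrix of $(v_j)_{j\in J}$. Removing vectors from a span can only increase distances, so Gram–Schmidt gives
$$\sigma_{(n)}^{2n}\le\prod_{i=1}^n(\lambda_i+N^{-2}).$$
By the variational characterization of eigenvalues,
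$$\sum_{i>2k+1}\lambda_i\le\sum_{j\in J}\operatorname{dist}(v_j,E_k)^2\le nR^2k^{-3}.$$
Hence $\lambda_{3k+1}\le nR^2k^{-4}$ whenever $3k+1\le n$. For $i\ge4$, take $k=\lfloor(i-1)/3\rfloor\ge i/6$ to obtain $\lambda_i\le nR^2(6/i)^4$. This also holds for $i\le3$, because the trace is at most $nR^2$. Therefore
$$\lambda_i+N^{-2}\le(n/i)^4\big(6^4R^2n^{-3}+N^{-2}\big).$$
Using $n^n/n!\le e^n$, we get $\sigma_{(n)}\le e^2(36Rn^{-3/2}+1/N)$. Summing over $n\le N$ proves the lemma. $\square$

### A.2. Proof of Theorem 3

The proof has four steps. The first three prove part (a).

**Step 1 (A linear representation).** Fix a user $x$. The sets $V_0(x)\supseteq\dots\supseteq V_{N-1}(x)$ are nested. If all are empty, all widths are zero. Otherwise choose $f^*$ in the last nonempty one, with $h^*$ and $\theta^*$ as in (1). Write $y_t=f^*(t)$ and
$$v(t)=\phi(y_t-y_0)-\sum_{i=1}^mt_i\,\phi(y_{e_i}-y_0).$$
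The range of $h^*\circ f^*$ has diameter $\|\theta^*\|_1$. Thus
$$\sum_i|y_{e_i}-y_0|\le\|\theta^*\|_1\le h^*(1)-h^*(0)\le K.\tag{3}$$
By Lemma 1, the vectors $v_j=v(s_j)$ satisfy the hypotheses of Lemma 2 with $R=5(K+1)$.

Now let $f$ be any member of $V_{j-1}(x)$, with inverse link $h$. Put $w=(h'(y_0),h''(y_0+\cdot))\in\mathcal H$, where $h''$ is set to zero outside $[0,1]$. Then $\|w\|\le\sqrt2K$. Taylor's formula gives $h(y)-h(y_0)=\langle w,\phi(y-y_0)\rangle$ for $y\in[0,1]$.

Define $r=h\circ f^*-h\circ f$. Since $h\circ f$ is affine,
$$\langle w,v(t)\rangle=r(t)-r(0)-\sum_it_i\big(r(e_i)-r(0)\big).$$
With $b=m|r(0)|+\sum_i|r(e_i)|$, it follows that
$$|r(t)-\langle w,v(t)\rangle|\le b\quad\text{for all }t.\tag{4}$$

**Step 2 (One user's widths are summable).** Pointwise, $|f-f^*|\le|r|\le K|f-f^*|$. Both $f$ and $f^*$ lie in $V_{j-1}(x)$, so $\|r\|_{j-1}\le2K/N$. Hence $b\le2K/N$, and (4) yields
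$$\sum_{l<j}\langle w,v_l\rangle^2\le2\sum_{l<j}\big(r(s_l)^2+b^2\big)\le\frac{8K^2}{N^2}.$$
Let $a$ attain the minimum in (2). Then $\|v_j-\sum_la_lv_l\|\le\sigma_j$, $\|a\|_2\le N\sigma_j$, and $1/N\le\sigma_j$. By (4) and the Cauchy–Schwarz inequality,
$$|r(s_j)|\le b+\|w\|\sigma_j+\|a\|_2\frac{\sqrt8K}{N}\le7K\sigma_j .$$
Also $|r(0)|\le b\le2K\sigma_j$. So the effects of $s_j$ under $f$ and $f^*$ differ by at most $9K\sigma_j$. The number $\sigma_j$ does not depend on $f$. Lemma 2 therefore gives
$$\sum_{j=1}^N\big[U_{j-1}(x,s_j)-L_{j-1}(x,s_j)\big]\le18K\sum_{j=1}^N\sigma_j\le CK^2.\tag{5}$$
This bound holds for every user and every sequence of back-tests.

**Step 3 (Averaging).** The widths $W_j(t)$ do not increase with $j$. By the choice of $s_j$ and (5),
$$N\max_tW_N(t)\le\sum_{j=1}^N\max_tW_{j-1}(t)=\sum_{j=1}^NW_{j-1}(s_j)\le CK^2 .$$

**Step 4 (Coverage).** Minkowski's inequality gives
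$$\mathbb E\|f_X-\hat f_X\|_N^2\le N(2\rho)^2+N\rho^2=5N\rho^2 .$$
By Markov's inequality, $f_x\in V_N(x)$ outside a set of users of probability at most $5N^3\rho^2=\delta/2$. Outside this set, $L_N(x,t)\le\Delta_x(t)\le U_N(x,t)$ for all $t$. On it, the three quantities lie in $[-1,1]$, so they differ by at most $2$. Taking expectations and using part (a) proves the two displayed claims of (b). The last claim follows from the uniform bound on $|\hat\mu-\mu|$. $\square$

### A.3. Proofs of Theorem 1 and Proposition 1

The lower bounds use one pair of surfaces. For $v\in\mathcal T$, let
$$u_v(t)=1-\|t-v\|_1/m,\qquad \tilde u_v=h_1^{-1}\circ u_v,\qquad h_1(y)=y+(y-7/8)_+^2 .$$
Both $u_v$ and $\tilde u_v$ belong to $\mathcal F_2$. They agree outside the ball $B_v=\{t:\|t-v\|_1<m/8\}$. At $v$ they differ by $\gamma=z^2$, where $z>0$ solves $z+z^2=1/8$. Thus $\gamma>1/100$.

By Hoeffding's inequality, a ball of radius $m/8$ contains at most a fraction $e^{-m/4}$ of the cube. A ball of radius $m/4$ contains at most a fraction $e^{-m/8}$.

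*Proof of Theorem 1.* Part (a) is Theorem 3 with $\rho=0$.

For the first claim in (b), run the design on a single user with surface $1/2$. If it tests at most $m$ combinations, enlarge the tested set to exactly $m$. Some nonzero affine function $A$ vanishes on this set. Scale it so that $\max_t|A(t)|=1/2$. Since $A$ has a zero on the cube, $|A(t)-A(0)|\ge1/4$ for some $t$. The surfaces $1/2\pm A$ produce the same data, but their effects at $t$ differ by at least $1/2>2\varepsilon$. This is a contradiction.

For the second claim, let $M=\lfloor1/(200\varepsilon)\rfloor$ and assume $M\ge1$. Then $e^{m/8}\ge200M$, and in particular $m\ge8$. Greedy packing gives points $0,v_1,\dots,v_M$ at pairwise distances at least $m/4$. The balls $B_{v_k}$ are disjoint and contain neither the control nor an individual treatment.

Run the design on $M$ equally likely users with surfaces $u_{v_k}$. If it tests nothing in some $B_{v_k}$, replace $u_{v_k}$ by $\tilde u_{v_k}$. The data do not change, but $\mu(v_k)$ moves by $\gamma/M>2\varepsilon$. So each of the $M$ balls must contain a test. $\square$

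*Proof of Proposition 1.* Given the tested set $D$, call $v$ *free* if $B_v$ misses $D\cup\{0\}$. At least half of all $v$ are free.

(a) For a free $v$, the single-user populations $u_v$ and $\tilde u_v$ give the same data. One of them forces an error of at least $\gamma/2$.

(b) Let $D$ be the set tested when every observed mean is $1/2$, and let $v$ be free. Consider two equally likely users with surfaces $(u_v,1-u_v)$, or with surfaces $(\tilde u_v,1-u_v)$. Both populations produce this run, and their values of $\mu(v)$ differ by $\gamma/2$. One of them forces an error of at least $\gamma/4$.

(c) Let $X$ be uniform on $\mathcal T$ with $f_x=u_x$, and run the design. Replacing $u_x$ by $\tilde u_x$ for all free $x$ leaves the data unchanged. The errors under the two populations sum to at least $\gamma/2$, so one is at least $\gamma/4>1/400$. $\square$

### A.4. Proof of Theorem 2

**Upper bound.** For an ordered tuple $z=(z_0,\dots,z_k)$ of combinations, let
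$$Q(z)=z_0+\operatorname{cone}\{z_i-z_{i-1}:1\le i\le k\}.$$
For the empty tuple, set $Q=\emptyset$. By (1), if $f\in\mathcal F_{\rm mon}$ is nondecreasing along $z$, then $f\ge f(z_0)$ on $Q(z)\cap\mathcal T$.

Put $q=\lceil4m\log_2(2m)\rceil$, so that $2^q>(2q+1)^m$. The next lemma rests on the pigeonhole argument of Kane et al. (2019).

**Lemma 3.** *For $f\in\mathcal F_{\rm mon}$ and $S\subseteq\mathcal T$, there is a tuple $z$ of at most $q$ elements of $S$, sorted by $f$, with $S\subseteq Q(z)$.*

*Proof.* Scan $S$ in nondecreasing order of $f$. Keep an element if it lies outside $Q$ of the tuple kept so far. These sets grow, so the final one contains $S$.

Suppose $z_0,\dots,z_q$ were kept, and let $d_i=z_i-z_{i-1}$. The $2^q$ subset sums of the $d_i$ lie in $\{-q,\dots,q\}^m$, so two coincide. Subtracting them gives $d_p=\sum_{i<p}\alpha_id_i$ for some $p$ and some $\alpha_i\in\{-1,0,1\}$. Then $z_p=z_0+\sum_{i<p}(1+\alpha_i)d_i$ lies in $Q(z_0,\dots,z_{p-1})$, a contradiction. $\square$

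For $f\in\mathcal F_{\rm mon}$, let $\underline f_S(t)$ and $\overline f_S(t)$ be the infimum and supremum at $t$ of the members of $\mathcal F_{\rm mon}$ that agree with $f$ on $S$. These are Borel functions of the data, because $\mathcal F_{\rm mon}$ is a finite union of sets defined by linear equalities and inequalities.

**Lemma 4.** *Every nonempty $A\subseteq\mathcal T$ has a subset $S$ of size at most $C(q/\varepsilon)\log(q/\varepsilon)$ such that, for all $f\in\mathcal F_{\rm mon}$, the average of $\overline f_S-\underline f_S$ over $A$ is at most $\varepsilon$.*

*Proof.* We use the $\varepsilon$-net theorem (Blumer et al. 1989). For a class of sets of VC dimension at most $V$, the probability that $n\ge8/\alpha$ independent points miss some member of probability greater than $\alpha$ is at most $2(2n+1)^V2^{-\alpha n/2}$.

Draw $n+q$ independent uniform points of $A$. Fix an ordered tuple of at most $q$ distinct sample positions, and condition on its points $z$. As $H$ ranges over halfspaces, the sets $H\setminus Q(z)$ have VC dimension at most $m+1$. Apply the theorem with $\alpha=\varepsilon/2$ to $n$ of the other points. A union bound over tuples gives a failure probability of at most
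$$2(n+q+1)^q(2n+1)^{m+1}2^{-\varepsilon n/4}.$$
This is less than one for $n=\lceil C(q/\varepsilon)\log(q/\varepsilon)\rceil$. Fix a sample $S$ for which no failure occurs.

Given $f$ and $y\in[0,1]$, the set $H=\{t:f(t)>y\}$ is cut out by a halfspace. Lemma 3 applied to $S\cap H$ gives a tuple $z$ such that $S$ misses $H\setminus Q(z)$. So $H\setminus Q(z)$ occupies at most a fraction $\varepsilon/2$ of $A$. On $Q(z)\cap\mathcal T$ we have $\underline f_S\ge f(z_0)>y$. Hence at most a fraction $\varepsilon/2$ of $A$ satisfies $\underline f_S(t)\le y<f(t)$.

Integrating over $y$ shows that the average of $f-\underline f_S$ is at most $\varepsilon/2$. The same argument for $1-f\in\mathcal F_{\rm mon}$ bounds the average of $\overline f_S-f$. $\square$

The design tests the control and then works in rounds. With $D$ the set tested so far, let $A$ be the set of $t$ at which the population average of $\overline f_D(t)-\underline f_D(t)$ exceeds $2\varepsilon$. If $A$ is nonempty, test the set $S$ given by Lemma 4. Widths never increase, so by Markov's inequality at most half of $A$ remains. After $m+1$ rounds, $A$ is empty.

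The averaged midpoints, minus the observed control mean, are then $\varepsilon$-accurate. The number of tests is at most $1+C(m+1)(q/\varepsilon)\log(q/\varepsilon)$, which gives the upper bound.

**Lower bound.** We give each of about $1/\varepsilon$ users a hidden threshold function. We then show that $n$ tests reveal only $O(n\log n)$ bits about all users together.

**Step 1 (Users).** Choose $b\ge2$ with $M:=2^{b-1}\le1/(4\varepsilon)<2^b$, and let $p=\lfloor m/b\rfloor\ge2$. Split the treatments into $p$ blocks of size $b$ and some leftover coordinates. The patterns in $\{0,1\}^b$ form $M$ complementary pairs. Each block of a combination is thus described by a *label* in $\{1,\dots,M\}$, naming its pair, and a *bit*, its first coordinate.

Call two combinations *$k$-tied* if they differ only in the bits of blocks with label $k$. Let $Z_k\subset\mathbb R^m$ be spanned by the $p$ vectors obtained by placing the difference of the $k$th pair in one block. Then $t$ and $t'$ are $k$-tied exactly when $t-t'\in Z_k$. Choose a generic $w_k\perp Z_k$, so that $w_k\cdot t=w_k\cdot t'$ exactly when $t$ and $t'$ are $k$-tied.

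Let $\mathcal C_k$ be the $k$-tie class in which all labels are $k$ and all leftover coordinates are zero. Fix $c_k\in\mathcal C_k$. The classes $\mathcal C_k$ are disjoint, and the bits identify each of them with $\{0,1\}^p$.

Take any tuple $\chi=(\chi_1,\dots,\chi_M)$ of linear threshold functions on $\{0,1\}^p$. Write $\chi_k=\mathbb 1\{\psi_k>0\}$, where $\psi_k$ is affine, injective, and nonzero on $\{0,1\}^p$. There are $M$ equally likely users, and user $k$ has index
$$A_k(t)=w_k\cdot(t-c_k)+\zeta\,\psi_k(\operatorname{bits}(t)).$$
For small enough $\zeta>0$, this index is injective and never zero on $\mathcal T$. Its order on pairs that are not $k$-tied does not depend on $\chi$. Nor does its sign outside $\mathcal C_k$. On $\mathcal C_k$, its sign is given by $\chi_k$.

**Step 2 (Answers).** Take an optimal $\varepsilon$-accurate design. Make it test the control first and never repeat a test, so that it uses at most $n=\mathcal N(\mathcal F_{\rm mon},\varepsilon)+1$ tests.

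When it tests $s$, answer for user $k$ within $(0,\varepsilon/2)$ if $A_k(s)<0$, and within $(1-\varepsilon/2,1)$ otherwise. Take the midpoint of the earlier answers in that interval that are adjacent to $s$ in the order of $A_k$. An endpoint of the interval stands in for a missing neighbor.

At any time, continuing this rule through the untested combinations produces surfaces $f_k\in\mathcal F_{\rm mon}$ with $|f_k-\mathbb 1\{A_k>0\}|<\varepsilon/2$. So the run stops within $n$ tests, and its report is accurate for such a population.

Different tuples $\chi$ must give different transcripts. Indeed, suppose two tuples differ in $\chi_k$ at $t\in\mathcal C_k$. The signs of all other users at $t$ agree, so the two population means at $t$ differ by more than $1/M-\varepsilon\ge3\varepsilon$. Equal transcripts would give equal control means and equal reports, contradicting accuracy.

There are at least $2^{p(p-1)/2}$ threshold functions of $p$ variables (see Muroga 1971). To see this, note that an injective representation in $p-1$ variables has $2^{p-1}+1$ different extensions as the last coefficient varies. Hence there are at least $2^{Mp(p-1)/2}$ transcripts.

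**Step 3 (Counting transcripts).** For $s\in D\subseteq\mathcal T$, let $n_k(s,D)$ be the number of elements of $D$ that are $k$-tied to $s$, including $s$. We claim that
$$\prod_{s\in D}\prod_{k=1}^Mn_k(s,D)\le|D|^{|D|}.\tag{6}$$
This is a form of Han's entropy inequality. Let $T$ be uniform on $D$. Let $\Lambda$ record its labels and leftover coordinates, and let $\Gamma_k$ record the bits of its blocks with label $k$. Given $\Lambda$ and $(\Gamma_l)_{l\ne k}$, the point $T$ is uniform on a $k$-tie class within $D$. Writing $\mathsf H$ for entropy in bits,
$$\sum_k\mathbb E\log_2n_k(T,D)=\sum_k\mathsf H\big(\Gamma_k\mid\Lambda,(\Gamma_l)_{l\ne k}\big)\le\sum_k\mathsf H\big(\Gamma_k\mid\Lambda,(\Gamma_l)_{l<k}\big)\le\log_2|D|.$$
This proves (6).

Now form the tree of the transcripts in Step 2. Given the past, the answer of user $k$ at a new test $s$ is determined by the sign of $A_k(s)$ and the rank of $s$ among the tested combinations $k$-tied to it. The sign can depend on $\chi$ for at most one user. So, on a path with final tested set $D$, the node that tests $s$ has at most $2\prod_kn_k(s,D)$ children.

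By (6), a walk that picks children uniformly at random reaches each leaf with probability at least $(2n)^{-n}$. There are therefore at most $(2n)^n$ leaves. Since $M>1/(8\varepsilon)$, $p\ge m/(2b)$, and $b\le\log_2(1/\varepsilon)$,
$$n\log_2(2n)\ge\frac{Mp(p-1)}2\ge\frac{m^2}{128\,\varepsilon\log_2^2(1/\varepsilon)} .$$
Either $n>m^2/\varepsilon$ or $\log_2(2n)\le C\log(m/\varepsilon)$. The lower bound follows in both cases. $\square$

### A.5. Proof of Theorem 4

**Step 1 (The outcome is nearly a smooth function of the score).** Fix $x$ and drop it from the notation. Extend $h$ linearly to a continuously differentiable function on $\mathbb R$, and let $g=h^{-1}$. Then $1/K\le g'\le1$, and $g'$ is $K$-Lipschitz.

Let $\lambda\in[1/K,1]$ be the average of $g'(\theta_0+\theta\cdot T)$ over $T\sim\nu$. Taylor's formula gives $|\beta_i-\lambda\theta_i|\le K\theta_i^2/2$, and $g'\ge1/K$ gives $|\theta_i|\le K|\beta_i|$. As in (3), $|\lambda\theta\cdot t|\le K$, so clipping can only reduce the distance to $\lambda\theta\cdot t$. Thus, for all $t$,
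$$|z(t)-\lambda\theta\cdot t|\le\xi:=\|\hat\beta-\beta\|_1+K^3\|\beta\|_2^2/2 .$$
Put $G(z)=g(\theta_0+z/\lambda)$. Then $|G'|\le K$, $G'$ is $K^3$-Lipschitz, and $|f(t)-G(z(t))|\le K\xi$ for all $t$. Expand $G$ around $z(t)$, and use $\sum_la_l=1$ and $\|a\|_1\le3$. This gives
$$|\hat\Delta(t)-\Delta(t)|\le K^3\pi_N(t)+4K\xi+4\max_l|\hat f(s_l)-f(s_l)|.\tag{7}$$

**Step 2 (Summability).** Write $p_j=\pi_{j-1}(s_j)$. A single unit weight shows that $p_j\le2K+4K^2\le5K^2$. For an integer $k\ge0$, put $\omega=2^{-k}$ and partition $[-K,K]$ into at most $3K/\omega$ cells of length at most $\omega$.

Suppose $z(s_j)$ falls in a cell whose earlier scores have convex hull $[z_-,z_+]$. Let $\ell$ be its distance from this interval. There are three cases.

- If $z_+>z_-$ and $\ell\le z_+-z_-$, use linear interpolation or extrapolation from $z_-$ and $z_+$. These weights have $\|a\|_1\le3$ and cancel the first term of $\pi$. So $p_j\le3\omega^2$.
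- If the first case fails and $\ell\le\omega^2$, put unit weight on the nearer endpoint. Then $p_j\le\omega^2+\omega^4\le3\omega^2$.
- Otherwise, the length of the hull more than doubles and exceeds $\omega^2$. This happens at most $k$ times in each cell.

Counting also the first visit to each cell, at most $3K2^k(k+1)$ indices have $p_j>3\cdot4^{-k}$. Therefore
$$\sum_{j=1}^Np_j\le15K^3+\sum_{k\ge1}12\cdot4^{-k}\cdot3K2^k(k+1)\le CK^3 .$$

**Step 3 (Averaging).** The quantity $\pi_j(x,t)$ does not increase with $j$. By the choice of the back-tests,
$$N\max_t\mathbb E\pi_N(X,t)\le\sum_{j=1}^N\mathbb E\pi_{j-1}(X,s_j)\le CK^3 .$$
Taking expectations in (7) completes the proof. $\square$

### A.6. Proof of Corollary 1

(a) In the first wave, give $n_1$ users of each segment independent uniform combinations $T$. Let $\hat\beta_i$ be the segment average of $2Y(2T_i-1)$. It is unbiased for $\beta_i$ under uniform $\nu$, with variance at most $4/n_1$. So the expected $\ell_1$ error is at most $2m/\sqrt{n_1}$.

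In the second wave, average $n_2$ fresh outcomes for each segment and each $s_l$. Conditionally on the first wave, Hoeffding's maximal inequality bounds the expected largest error in a segment by $\sqrt{\log(2N+2)/(2n_2)}$.

Apply Theorem 4 with $N$, $n_1$, and $n_2$ equal to sufficiently large multiples, depending on $K$, of $1/\varepsilon$, $m^2/\varepsilon^2$, and $\log(1/\varepsilon)/\varepsilon^2$. The traffic is $d(n_1+(N+1)n_2)$, as claimed.

(b) Let $a=16\varepsilon/m$. For $\sigma\in\{-1,1\}^m$, let the outcomes be Bernoulli with mean $1/2+a\,\sigma\cdot t\in[1/4,3/4]$. Flipping one sign contributes Kullback–Leibler divergence at most $(2a)^2/(3/16)\le22a^2$ per user, under any assignment rule.

With at most $1/(44a^2)$ users, Pinsker's inequality bounds the total variation distance between neighboring sign vectors by $1/2$. By Assouad's argument, any estimator of a uniformly random $\sigma$ then makes at least $m/4$ sign errors in expectation.

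If two sign vectors differ in $k$ places, their ATE functions differ by at least $ak$ at some combination. Estimate $\sigma$ by a sign vector whose ATE function is uniformly closest to $\hat\mu$. It makes at most $(2/a)\max_t|\hat\mu(t)-\mu(t)|$ errors. So, for some $\sigma$, the expected value of $\max_t|\hat\mu(t)-\mu(t)|$ is at least $am/8=2\varepsilon$. More than $1/(44a^2)=c\,m^2/\varepsilon^2$ users are therefore necessary. $\square$
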